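# The smallest eigenvalue of overparameterized Temporal Difference learning on general Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest non-zero eigenvalue of the Temporal Difference (TD) operator limits how fast a value function can be learned. For random features, Thomas (2022) computed it when sampling is uniform and the transition matrix is asymptotically of rank one. We compute it for general chains, without assuming mixing, reversibility or a bounded operator norm. The features need only a finite fourth moment. Under uniform sampling, our only condition on the chain is that no state attracts too many trajectories, and we show that such a condition cannot be dropped. The phase transition is governed by how often trajectories return and intersect.

## 1 Introduction

Models with more parameters than data points are now routine, and random matrix theory describes their optimization precisely in least squares problems. Policy evaluation is harder. The matrix driving TD learning (Sutton, 1988) contains the transition matrix of the environment, so it is not symmetric, and small perturbations can move its eigenvalues far.

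Thomas (2022) handled this difficulty by considering *well-connected* chains, which forget their starting point in one step. The TD operator then follows a spiked Marchenko-Pastur law. This leaves out sparse graphs, slowly mixing chains and gridworlds. Non-uniform sampling was treated there through an approximation.

We make the following contributions in the overparameterized regime. **1)** We obtain an asymptotically exact formula for the smallest non-zero eigenvalue, for general transition matrices and sampling distributions. Under uniform sampling, **2)** we express its limit and its phase transition through return and intersection counts. It follows that **3)** the spiked law of Thomas (2022) needs no mixing, that its threshold moves on sparse directed graphs, and that the transition disappears on planar gridworlds. For rank one chains, **4)** we replace the approximation for non-uniform sampling with a proved formula, and **5)** we show that one heavily visited state invalidates these predictions.

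## 2 Background

### 2.1 Value estimation

**Temporal Difference with linear features:** Let $P$ be the transition matrix of a policy on $n$ state-action pairs, $\mathbf r$ the reward vector and $\gamma\in(0,1)$ the discount factor. Let $\Xi=\mathrm{diag}(\xi_i)$ be a positive sampling distribution and $\Phi\in\mathbb R^{n\times p}$ a feature matrix. The expected TD(0) update is $\theta\leftarrow\theta+\eta(\Phi^\top\Xi\mathbf r-M\theta)$, where

$$M=\tfrac1n\Phi^\top A\Phi,\qquad A=n\Xi(I-\gamma P).$$

The spectrum of $M$ is complex in general. We write $\lambda^+_{\min}$ for the smallest modulus of a non-zero eigenvalue.

**Random features:** The entries of $\Phi$ are i.i.d. from a fixed real law, possibly discrete, with mean zero, unit variance and finite fourth moment. The matrices $P$ and $\Xi$ are deterministic. We let $n\to\infty$ with $\rho_n=p/n\to\rho$, where $\rho\in(1,\infty)$ unless stated otherwise. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

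### 2.2 Random Matrix Theory

**Spiked model for TD:** Proposition 3.2 of Thomas (2022) concerns $\Xi=I/n$ and $P=\mathbf 1d_\pi^\top+o(1)$, where $d_\pi$ is the stationary distribution. The spectral distribution is then the Marchenko-Pastur (MP) law, and an eigenvalue leaves its lower edge when $\rho$ passes $\gamma^{-2}$. The resulting prediction for $\lambda_{\min}^+$ is

$$\lambda^{\rm MP}=\begin{cases}(\sqrt\rho-1)^2,&1<\rho\le\gamma^{-2},\\(1-\gamma)(\rho-1/\gamma),&\rho\ge\gamma^{-2}.\end{cases}\tag{1}$$

Brellmann et al. (2024) allow general transitions in an analysis of regularized least-squares TD. They assume a positive definite symmetric part and study errors rather than extreme eigenvalues.

**Symmetric models:** For bounded positive definite $A$, edges and spikes are classical (Silverstein & Choi, 1995; Bai & Yao, 2012). The map $z(a)$ used below comes from that theory.

**Non-symmetric models:** Frobenius norms of resolvents delimit the spectrum of additively deformed i.i.d. matrices (Bordenave & Capitaine, 2016). Belinschi et al. (2021) locate outliers of polynomials in i.i.d. and bounded deterministic matrices, away from the limiting spectrum. Bousseyroux & Potters (2026) study products of deterministic matrices with rotationally invariant ensembles. Closest to our model, Bose & Hachem (2020) bound the least singular value of $M-z$ for non-real entries and bounded $A$, $A^{-1}$. They also find the limiting spectral distribution when $A$ is a cyclic shift. To our knowledge, $\lambda^+_{\min}$ has not been determined for general chains.

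### 2.3 Random walks

For $0\le s<1$, define

$$\mathcal R_n(s)=\tfrac1n\operatorname{tr}(I-sP)^{-1},\qquad\mathcal I_n(s)=\tfrac1n\|(I-sP)^{-1}\|_F^2 .$$

Start two trajectories $(Y_k)$ and $(Y'_k)$ from the same uniformly chosen state and run them independently. Then $\mathcal R_n(s)=\sum_ks^k\,\mathbb P(Y_k=Y_0)$ counts returns, and $\mathcal I_n(s)=\sum_{j,k}s^{j+k}\,\mathbb P(Y_j=Y'_k)$ counts intersections.

These power series always converge along a subsequence. When using them, we assume that they converge to limits $\mathcal R,\mathcal I$, which we extend to $s=1$ by monotonicity.

## 3 Spectrum of TD: from spiked models to general chains

### 3.1 A formula for the smallest eigenvalue

The matrix $A^{-1}$ has non-negative entries. By the Perron-Frobenius theorem, $A$ therefore has a positive eigenvalue $\ell_n$ of minimal modulus. For $|a|<\ell_n$, set

$$V(a)=(I-aA^{-1})^{-1},\qquad z(a)=a\big(\rho_n-\tfrac1n\operatorname{tr}V(a)\big).$$

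On $[0,\ell_n)$, the function $\|V(a)\|_F^2$ increases from $n$ to $\infty$. We can thus define $a_n\in(0,\ell_n)$ and $\lambda_n^\star$ by

$$\|V(a_n)\|_F^2=p,\qquad\lambda_n^\star=z(a_n).\tag{2}$$

**Assumption 1.** There are constants $C_0$ and $\alpha\in(0,\frac12]$ such that $(1-\gamma)\min_i\xi_i\ge n^{-C_0}$, and $\|V(\theta a_n)\|=O(n^{1/2-\alpha})$ for each fixed $\theta\in(0,1)$.

By (2), the second bound always holds with $\alpha=0$. The assumption asks for any polynomial improvement on it.

**Theorem 3.1.** *Under Assumption 1, for every $\varepsilon>0$, with probability tending to one, all non-zero eigenvalues of $M$ have modulus greater than $(1-\varepsilon)\lambda_n^\star$, and one of them lies within $\varepsilon\lambda_n^\star$ of $\lambda^\star_n$. In particular,*

$$\boxed{\lambda^+_{\min}/\lambda_n^\star\xrightarrow{\ \mathbb P\ }1}\tag{3}$$

The discount factor may depend on $n$ here. It is fixed in the rest of Section 3.

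**Speed of learning:** The value error is multiplied at each step by $I-\frac\eta n\Phi\Phi^\top A$. By the theorem, this matrix has spectral radius at least $1-(1+o_{\mathbb P}(1))\eta\lambda_n^\star$.

**Idea of the proof:** We exclude small eigenvalues by following the resolvent as features are added one at a time. The harder task is to show that an eigenvalue exists, since neither a spectral gap nor a limiting spectral distribution is available. If there were none near $\lambda_n^\star$, the resolvent would continue analytically past that point with polynomial bounds. We show that this contradicts the positivity of $A^{-1}$.

### 3.2 Uniform sampling

**Definition 1** (Hub-free chains). *A sequence of chains is hub-free if, for some $c\in(0,1]$ and all large $n$, we have $\frac1n\sum_i(P^k)_{ij}\le n^{-c}$ for all $j$ and all $k\le\log^2n$.*

*Example.* The following chains are hub-free:

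- doubly stochastic chains;
- chains with $\max_{ij}P_{ij}\le n^{-c}$;
- *planar gridworlds* under any policy, meaning chains with boundedly many state-action pairs per site of $\mathbb Z^2$ and jumps of bounded length;
- chains with $\|P-\mathbf 1d_\pi^\top\|\to0$ and $\|d_\pi\|_\infty\le n^{-c}$.

The last class covers the deformed graphs in Proposition 3.1 of Thomas (2022), for which $\|d_\pi\|_\infty=o(n^{-1/2})$.

For $s\in[\gamma,1]$, let $\beta=s/\gamma-1$ and

$$\Psi(s)=1+2\beta\,\mathcal R(s)+\beta^2\,\mathcal I(s),\qquad\Lambda(s)=(1-\gamma/s)\big(\rho-1-\beta\,\mathcal R(s)\big).$$

**Proposition 3.1** (Phase transition). *Let $\Xi=I/n$, let $P$ be hub-free, and set $\rho_c=\Psi(1)\in[\gamma^{-2},\infty]$. If $\rho<\rho_c$, then $\lambda_{\min}^+\to\Lambda(s_*)$ in probability, where $\Psi(s_*)=\rho$. If $\rho\ge\rho_c$, then*

$$\boxed{\lambda^+_{\min}\xrightarrow{\ \mathbb P\ }(1-\gamma)\Big(\rho-1-\frac{1-\gamma}{\gamma}\,\mathcal R(1)\Big)}\tag{4}$$

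**Corollary 3.1.** *Let $\Xi=I/n$.*

*(a) If $P$ is hub-free and $\max_{ij}P_{ij}\to0$, then $\lambda^+_{\min}\to\lambda^{\rm MP}$ in probability. For every $\rho>0$, the spectral distribution of $M$ converges in probability to the MP law.*

*(b) Let $P$ be the walk on a directed graph with fixed in- and out-degree $d\ge2$. Suppose that, ignoring orientation, it has $o(n)$ cycles of each fixed length. Then the limit (4) is $(1-\gamma)(\rho-1/\gamma)$, and*

$$\rho_c=\frac1{\gamma^2}\Big(1+\frac{(1-\gamma)^2}{d-1}\Big).$$

*(c) On planar gridworlds, $\rho_c=\infty$, and the limit of $\lambda_{\min}^+$ is strictly below $\lambda^{\rm MP}$.*

Part (a) recovers the spiked law of Thomas (2022), in probability. It also covers reducible, periodic and arbitrarily slowly mixing chains. Part (c) shows that (1), which fits the four rooms experiments of that paper closely, does not become exact as the rooms grow.

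### 3.3 Non-uniform off-policy sampling

If $P$ is reversible with respect to $d_\pi$, then $A$ is self-adjoint for the weights $d_\pi(i)/\xi_i$. The norm bound in Assumption 1 therefore holds whenever these weights vary by a factor of at most $n^{1-2\alpha}$. For rank one chains, we can allow any polynomially conditioned sampling.

**Proposition 3.2.** *Let $P=\mathbf 1d_\pi^\top$ with $0<d_\pi(i)\le n^{-c}$, and let $\min_i\xi_i\ge n^{-C_0}$. Then*

$$\lambda^+_{\min}=(1+o_{\mathbb P}(1))\max_{0\le a\le\ell_n}a\Big(\rho_n-\sum_i\frac{\xi_i}{n\xi_i-a}\Big).\tag{5}$$

Approximation (9) of Thomas (2022) corresponds to taking $a=\ell_n$ and replacing every $\xi_i$ in this sum by $1/n$.

### 3.4 Beyond hub-free chains

Large non-normal perturbations of rank one can create random outliers, as Tao (2013) showed for i.i.d. matrices. The same mechanism operates here.

**Proposition 3.3.** *Let $\Phi$ be Gaussian, $\Xi=I/n$, and $P=\mathbf 1d_\pi^\top$ with $\liminf\|d_\pi\|_\infty>0$. Then $\liminf\lambda_n^\star>0$, but $\liminf\mathbb P(\lambda^+_{\min}<x)>0$ for every $x>0$.*

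Thus Theorem 3.1 is false for $\alpha=0$. These chains have second eigenvalue zero, so fast mixing alone does not imply (1).

## 4 Conclusion

One scalar equation, $\|V(a)\|_F^2=p$, determines the smallest non-zero eigenvalue of overparameterized TD on both sides of the phase transition. Under uniform sampling, its solution depends on the chain only through returns and intersections.

Our limits hold in probability, whereas Thomas (2022) states the spike limit almost surely. Natural next questions are (i) almost sure convergence and fluctuations, (ii) the smallest eigenvalue for $\rho\le1$, and (iii) its law in the presence of hubs.

# A Appendix: Proofs

Throughout, $n$ is large, and the positive constants $c,C$ may change between lines. Let $X=\Phi/\sqrt n$, with columns $x_j$, and let $S=XX^\top$.

## A.1 Normalization and a branching process

In A.1–A.4 we write $\rho$ for $\rho_n$ and divide $A$ by $a_n$, so that $a_n=1$. Put $B=A^{-1}$, $\lambda=\lambda_n^\star$, and

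$$\varphi(a)=\tfrac1n\operatorname{tr}V(a),\qquad\psi(a)=\tfrac1p\operatorname{tr}\big(V(a)V(a)^\top\big),\qquad f(a)=\frac{\lambda}{\rho-\varphi(a)}.$$

The non-zero eigenvalues of $M$ are the non-zero roots of $\det(S-zB)$. By Cauchy-Schwarz, $\varphi(1)\le\sqrt\rho$, so $\rho-\sqrt\rho\le\lambda\le\rho-1$. Both $\psi$ and $f$ are probability generating functions, and $\psi(0)=1/\rho$. Moreover,

$$z'(a)=\rho-\tfrac1n\operatorname{tr}V(a)^2\ge0\quad\text{on }[0,1].\tag{6}$$

Before normalization, we have $\|V(a)\|_F\le\sqrt n/(1-a\|A^{-1}\|_\infty)$ whenever the denominator is positive, where $\|\cdot\|_\infty$ is the maximal row sum. Hence the original $a_n$ satisfies

$$a_n\ge(1-\rho^{-1/2})(1-\gamma)\,n\min_i\xi_i.\tag{7}$$

After normalization we therefore have $\|A\|\le n^C$. Also $\|B\|\le\|V(1)\|_F=\sqrt p$.

**Lemma A.1.** *There is a random integer $T\ge1$ whose generating function satisfies $h(t)=tf(h(t))$, and $\mathbb P(T>m)\le3/\sqrt m$ for all integers $m\ge1$.*

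*Proof.* We have $f(0)=\lambda/(\rho-1)\ge\frac12$, and (6) gives $\mu:=f'(1)\le1$. The Galton-Watson tree with offspring generating function $f$ is thus finite almost surely. Its size $T$ satisfies the stated equation.

For $j\ge1$ and $s\in[0,1]$, we have $s^j-1+j(1-s)\ge(j-1)(1-s)^2$. Averaging over the offspring law gives

$$f(s)-s\ge(\mu-1+f(0))(1-s)^2+(1-\mu)(1-s)\ge\tfrac12(1-s)^2.$$

At $s=h(t)$, the left side is at most $1-t$. Hence $(1-t^m)\mathbb P(T>m)\le1-h(t)\le\sqrt{2(1-t)}$. Take $t=1-1/m$. $\square$

## A.2 The resolvent inside the disk

**Lemma A.2.** *Let $\kappa=\alpha/7$ and fix $\varepsilon\in(0,1)$. Let $u,v\ge0$ be deterministic unit vectors with $Bu\le u$ entrywise. With probability tending to one, $G(t)=\lambda(S-\lambda tB)^{-1}$ exists for all $|t|\le1-\varepsilon$ and, with $a=h(t)$,*

$$\big|v^\top Gu-f(a)\,v^\top V(a)u\big|+\Big|\tfrac1p\operatorname{tr}(GG^\top)-\frac{f(a)^2\psi(a)}{1-\psi(a)}\Big|\le n^{-\kappa/4}.$$

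*Proof.* We add columns one at a time, as in Marchenko & Pastur (1967), and compensate with a moving shift, as in Batson et al. (2012).

**Norms.** Let $\oint$ denote the average over $|t|=1-\varepsilon$, and let a prime denote the angular derivative. Put $[g]^2=\oint(\|g\|_F^2+\|g'\|_F^2)$, and define $[g]_{\rm op}$ and $[g]_*$ likewise. Suprema are taken over this circle. For holomorphic functions they also bound the disk.

The fundamental theorem of calculus gives $\sup\|g\|_F^2\le C[g]\,(\oint\|g\|_F^2)^{1/2}$, and similarly for the other norms. It follows that $\sup\|g\|_F\le C[g]$, that $[g_1g_2]\le C[g_1][g_2]$, and that for scalar Lipschitz $g$,

$$\sup|g|^3\le C[g]^2\oint|g|.\tag{8}$$

For a column $x$ and a fixed matrix $N$, expanding the moments gives

$$\mathbb E\big|x^\top Nx-\tfrac1n\operatorname{tr}N\big|^2\le Cn^{-2}\|N\|_F^2,\qquad\mathbb E\|Nx\|^4\le Cn^{-2}\|N\|_F^4.\tag{9}$$

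Both bounds also hold for the Hilbert norm $[\cdot]$.

**The recursion.** Let $\sigma=\rho-\varphi(a)$, so that $a\sigma=\lambda t$, and set

$$Q_k=(1-k/p)I+\sigma^{-1}\sum_{j\le k}x_jx_j^\top-aB.$$

Then $Q_0^{-1}=V(a)$ and $f(a)Q_p^{-1}=G$. Start from $R_0=V(a)$. Given $R=R_k$ and $x=x_{k+1}$, define

$$J=(I-R/p)^{-1},\qquad\tilde R=RJ,\qquad\delta=\tfrac1n\operatorname{tr}R-\varphi(a),$$

$$e=x^\top\tilde Rx-\varphi(a),\qquad w=(\rho+e)^{-1},\qquad Z=J/p-wJxx^\top J.$$

If $R=Q_k^{-1}$, the Sherman-Morrison formula gives $Q_{k+1}^{-1}=R+RZR$.

Fix a large $K$ and put $L=1+\rho/(\varepsilon(\rho-1))$. Call $R$ *admissible* if

$$[R]^2\le Kn,\qquad[\delta]\le n^{(\kappa-1)/2},\qquad\sup\|R\|\le n^{1/2-\kappa},\qquad\sup\|R\|_F^2\le Lp.\tag{10}$$

Let $\chi$ be the indicator that $R$ is admissible, $[e]\le1/K$ and $[RZR]^2\le Kn$. Define $R_{k+1}=R+\Delta$, where $\Delta=\chi RZR$. Each $R_k$ is holomorphic and satisfies $[R_k]^2\le4Kn$. The process is constant after the first inadmissible index $\tau$, and we set $\tau=p$ if there is none.

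In this proof, $C$ is independent of $K$, while $O(\cdot)$ may depend on it. Since $|h(t)|\le|t|$, the entries of $V(a)$ are dominated by those of $V(|t|)$. Cauchy's estimate then gives $[R_0]^2\le Cn$, and Assumption 1 shows that $R_0$ is admissible.

**Step 1: one update.** Suppose that $R$ is admissible, and let $\mathbb E_k$ average over $x$. We have $[J-I]=O(n^{-1/2})$ and $[\tilde R-R]=O(1)$. By (9), $\mathbb E_k[e]^2=O(n^{-1}+[\delta]^2)$. We claim that, uniformly,

$$\mathbb P_k([e]>1/K)=o(1/n).\tag{11}$$

Up to an $o(1)$ term, $e$ equals $\frac1n\sum_{ij}\tilde R_{ij}(\phi_i\phi_j-1_{i=j})$, where $\phi=\sqrt nx$ and $\sum[\tilde R_{ij}]^2=O(n)$. Split $\phi_i^2-1$ into a bounded centered variable and a centered remainder of variance at most $\theta$.

Multilinear forms of degree at most two in independent centered variables of bounded kurtosis satisfy $\|\cdot\|_{L^4}\le C\|\cdot\|_{L^2}$ (O'Donnell, 2014, Chapters 9–10). Minkowski's inequality extends this to Hilbert-valued coefficients. For fixed $\theta$, the off-diagonal part and the bounded diagonal part thus have fourth moments $O(n^{-2})$. The remainder has second moment $O(\theta/n)$. Since $\theta$ is arbitrary, Markov's inequality proves (11).

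On $\{[e]\le1/K\}$ we have $|w|\le2$ and $|w'|\le4|e'|$. By (9) and Cauchy-Schwarz, for $N_1,N_2$ independent of $x$,

$$\mathbb E_k\,\chi\|N_1ZN_2\|_*^2\le Cn^{-2}\|N_1\|_F^2\|N_2\|_F^2\quad\text{at each }t,\tag{12}$$

$$\mathbb E_k\,1_{[e]\le1/K}\,[RZR]_*^2\le C(1+[R]^2/n).\tag{13}$$

To check (13), differentiate $RZR=R\tilde R/p-w\tilde Rxx^\top\tilde R$. The term containing $w'$ contributes at most $CK^{-2}\,\mathbb E_k\big([\tilde Rx]^2[\tilde R^\top x]^2\big)\le C$. Every other term contains an undifferentiated factor $R$ or $\tilde R$, which we bound using the last condition of (10).

Consequently,

$$\mathbb P_k(\chi=0)\le o(1/n)+\frac{C(1+[R]^2/n)}{Kn}=O(1/n).\tag{14}$$

The variable $\omega=\chi w-1/\rho$ therefore satisfies $\mathbb E_k[\omega]^2=O(n^{-1}+[\delta]^2)$. Now

$$\Gamma:=\mathbb E_k(\chi Z)=\tfrac1p\big(\mathbb P_k(\chi=1)J-J^2\big)-J\,\mathbb E_k(\omega xx^\top)J.$$

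Testing against unit vectors gives $\|\mathbb E_k(\omega xx^\top)\|\le\frac Cn(\mathbb E_k|\omega|^2)^{1/2}$, and the same holds for $\omega'$. Hence

$$[\Gamma]_{\rm op}=O(n^{-3/2}+[\delta]/n),\qquad[\Gamma]_{\rm op}\sup\|R\|=O(n^{-1-\kappa/2}).\tag{15}$$

**Step 2: the first two conditions.** Split each increment into its conditional mean $R\Gamma R$ and a martingale difference. By (15),

$$[R\Gamma R]\le C[\Gamma]_{\rm op}\,[R]\sup\|R\|=o(n^{-1/2}),\qquad\tfrac1n[\operatorname{tr}R\Gamma R]=O(n^{-3/2}+[\delta]/n).$$

Orthogonality of martingale differences and (13) give

$$\mathbb E[R_k]^2\le Cn+\frac Cn\sum_{j<k}\mathbb E[R_j]^2,\qquad\mathbb E[\delta_k]^2\le O(n^{-1})\Big(1+\sum_{j<k}\mathbb E[\delta_j]^2\Big).$$

By Gronwall's lemma, $\mathbb E[R_k]^2\le Cn$ and $\mathbb E[\delta_k]^2=O(1/n)$. Thus $R_p=R_\tau$ violates one of the first two conditions in (10) with probability at most $C/K+o(1)$. Summing (14) gives the same bound on the probability that $\chi=0$ at some index before $\tau$.

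**Step 3: the operator norm.** Fix $t$ and let $Y_k=\|R_k^*R_k\|_F^2$. Expanding the square gives

$$Y_{k+1}\le Y_k+4\operatorname{Re}\operatorname{tr}(R^*RR^*\Delta)+C\big(\|R^*\Delta\|_F^2+\|\Delta R^*\|_F^2+\|\Delta\|_F^4\big).$$

By (15) and (12), the linear and quadratic terms in $\Delta$ have conditional means $O(Y_k/n)$.

For the quartic term, put $\zeta_1=\|\tilde Rx\|^2$ and $\zeta_2=\|\tilde R^\top x\|^2$. They have conditional means $O(1)$ and variances $O(Y_k/n^2)$. With $\bar\zeta=\sum_i|\zeta_i-\mathbb E_k\zeta_i|$, we have both $\|\Delta\|_F=O(1+\bar\zeta)$ and $\|\Delta\|_F^2=O(n)$. Hence $\|\Delta\|_F^4=O(1+n\bar\zeta^2)$, whose conditional mean is $O(1+Y_k/n)$.

It follows that $\mathbb EY_p=O(Y_0+n)=O(n^{2-2\alpha})$. Applying (8) to $g=\|R_p\|/\sqrt n$ gives $\mathbb E\sup g^3=O(n^{-\alpha/2})$. Since $3\kappa<\alpha/2$, the third condition fails with probability $o(1)$.

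**Step 4: the Frobenius norm.** Let $F_k=\frac1p\|R_k\|_F^2$. For $k<\tau$,

$$p(F_{k+1}-F_k)=2\operatorname{Re}\operatorname{tr}(R^*\Delta)+\|\Delta\|_F^2.$$

By (15) and (12), the trace has conditional mean $O(n^{-\kappa/2})$ and second moment $O(n^{1-2\kappa})$.

Up to a matrix of Frobenius norm $O(n^{-\kappa})$, $\Delta$ equals $-\chi w\tilde Rxx^\top\tilde R$, whose squared norm is $|\chi w|^2\zeta_1\zeta_2$. In conditional $L^2$, we have $\zeta_i=\rho F_k+O(n^{-\kappa})$ and $\chi w=1/\rho+O(n^{-\kappa})$. As $\chi w$ is bounded, $\|\Delta\|_F^2=F_k^2+O(n^{-\kappa})$ in conditional $L^1$. Doob's inequality now gives

$$\mathbb E\max_{k\le\tau}\Big|F_k-F_0-\frac1p\sum_{j<k}F_j^2\Big|=O(n^{-\kappa/2}).$$

We have $F_0\le\psi(1-\varepsilon)\le1-\varepsilon(1-1/\rho)$. The solution $y(s)=F_0/(1-sF_0)$ of $\dot y=y^2$ is therefore at most $L-1$ on $[0,1]$. Since $F_j\le L$ for $j<\tau$, Gronwall's lemma gives $\mathbb E|F_\tau-y(\tau/p)|=O(n^{-\kappa/2})$. This difference has $[\cdot]$-norm $O(1)$. By (8), the fourth condition fails with probability $o(1)$.

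The same computation applies to $H_k=\frac1p\operatorname{tr}(R_kR_k^\top)$, with transposes in place of adjoints, because $|H_k|\le F_k$. It gives

$$\mathbb E\Big|H_\tau-\frac{\psi(a)}{1-(\tau/p)\psi(a)}\Big|=O(n^{-\kappa/2}).\tag{16}$$

**Step 5: the matrix element.** Since $0\le B^ju\le u$, we have $\|R_0u\|\le1/\varepsilon$. By (12) and (15), $\mathbb E_k\|R_{k+1}u\|^2\le(1+O(1/n))\|R_ku\|^2$, so $\mathbb E\|R_ku\|^2=O(1)$.

The increment $v^\top\Delta u$ has conditional mean $O(n^{-1-\kappa/2})\|Ru\|$ and second moment $O(n^{-1-2\kappa})\|Ru\|^2$. Therefore

$$\mathbb E|v^\top(R_p-R_0)u|=O(n^{-\kappa/2}).\tag{17}$$

With probability at least $1-C/K-o(1)$, every $\chi$ equals one, and then $G=f(a)R_p$. On this event, (16), (17), Cauchy's formula and Markov's inequality give the stated bound on $|t|\le1-2\varepsilon$, except with probability $o(1)$. Since $K$ and $\varepsilon$ are arbitrary, the lemma follows. $\square$

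## A.3 A least singular value bound

**Lemma A.3.** *There are $c,C>0$ such that, for Lebesgue-almost every $z$ with $|z-\lambda|\le\lambda/2$ and $|\operatorname{Im}z|\ge1/n$,*

$$\mathbb P\big(\|(M-z)^{-1}\|>n^C\big)\le n^{-c}.$$

We treat sparse vectors separately, following Rudelson & Vershynin (2008), and use polynomial anti-concentration, following Costello et al. (2006). We need two published results.

- **Tikhomirov (2016, Theorem 1).** Fix $\delta>1$ and a non-constant real law. An $m\times n$ matrix with i.i.d. entries from this law and $m\ge\delta n$ has least singular value at least $c\sqrt m$, with probability at least $1-e^{-cm}$ for large $m$.
- **Razborov & Viola (2013); see Meka et al. (2016, Theorem 1.3).** Suppose a real multilinear polynomial of degree four has $r$ disjoint quartic monomials with coefficients of modulus at least one. At independent uniform signs, it lies in a given open interval of length one with probability at most $Cr^{-1/128}$.

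*Proof.* We write $\lesssim$ for an inequality up to a factor $n^C$, and call an event *likely* if its probability is at least $1-n^{-c}$. The event $\|X\|\le n$ is likely by Markov's inequality.

Put $S_0=\sum_{j\ge3}x_jx_j^\top$ and $Q=S_0-zB$. By Fubini's theorem, for almost every $z$, both $Q$ and $M-z$ are almost surely invertible. In this proof, $R=Q^{-1}$.

**Step 1: sparse vectors.** Let $m=\lfloor n/\log^2n\rfloor$ and $N\in\{Q,Q^\top,M-z,M^\top-z\}$. We claim it is likely that

$$\|y\|\lesssim\|Ny\|+\|y_{U^c}\|\quad\text{for all vectors }y\text{ and all index sets }|U|\le m.\tag{18}$$

Write $N=YN_1Y^\top-N_2$. Here $Y$ is a submatrix of $X$ or $X^\top$, and $N_1,N_2$ are deterministic with $\|N_1^{\pm1}\|,\|N_2\|\lesssim1$.

For fixed complex vectors $y,b$, the Paley-Zygmund inequality in each row and Chernoff's bound give $\|Yy-b\|\ge c\|y\|$ with probability $1-e^{-cn}$. The same holds for $Y^\top$, and after deleting $m$ rows.

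Let $y$ be a fixed unit vector supported on $U$. Apply this bound first to $Y^\top y$, which depends only on the rows in $U$. Then condition on those rows and apply it to $(Ny)_{U^c}$. We obtain $\|Ny\|\gtrsim1$ with probability $1-e^{-cn}$.

The $m$-sparse unit vectors have an $n^{-C}$-net of size $e^{O(m\log n)}=e^{o(n)}$, and $\|N\|\lesssim1$. The lower bound thus extends to all of them. Applying it to $y_U$ proves (18).

**Step 2: the symmetric part.** We have $\Sigma:=\frac12(R+R^\top)=RQ_sR^\top$, where $Q_s=S_0-\frac z2(B+B^\top)$. Since $B$ is real,

$$\operatorname{Im}(y^*Q_sy/z)=\operatorname{Im}(1/z)\,y^*S_0y.$$

By Tikhomirov's theorem, it is likely that $\sigma_{\min}(Q_s)\gtrsim1$, and hence that $\sigma_{\min}(\Sigma)\gtrsim1$. Fix $x_3,\dots,x_p$ such that this holds and (18) holds for $Q$ and $Q^\top$.

Let $|U|\le4\sqrt n$, and obtain $\hat R,\hat\Sigma$ by deleting the rows and columns in $U$. By interlacing, the third largest singular value satisfies $\sigma_3(\hat\Sigma)\gtrsim1$. Apply (18) to the columns of $R$ outside $U$, and then to all its rows. This gives $\|R\|\lesssim1+\|\hat R\|\lesssim\|\hat R\|$.

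**Step 3: a quartic form.** Define

$$q(x,y)=(x^\top Rx)(y^\top Ry)-(x^\top Ry)(y^\top Rx).$$

We claim that some complex unit vectors $x,y$ supported outside $U$ satisfy

$$|q(x,y)|\ge\tfrac14\|\hat R\|\sigma_3(\hat\Sigma)\gtrsim\|R\|.\tag{19}$$

Suppose first that $\|\hat\Sigma\|\ge\|\hat R\|/4$. By the Takagi factorization, we can choose $x$ with $|x^\top\hat\Sigma x|=\|\hat\Sigma\|$. By the same factorization and interlacing, the hyperplane $x^\top\hat Ry=0$ contains a unit $y$ with $|y^\top\hat\Sigma y|\ge\sigma_3(\hat\Sigma)$. This gives (19).

Otherwise, choose $x,y$ with $|x^\top\hat Ry|=\|\hat R\|$. Then $|y^\top\hat Rx|\ge\|\hat R\|/2$, so $|q|\ge(\frac12-\frac1{16})\|\hat R\|^2$. This again gives (19).

By the Cauchy-Binet formula, $q$ is a linear combination of products $\omega_{ij}\omega_{kl}$, where $\omega_{ij}=x_iy_j-x_jy_i$ and subscripts denote coordinates. A monomial with a repeated index arises from exactly one product, of the form $\omega_{ij}^2$ or $\omega_{ij}\omega_{ik}$. That product also contains a multilinear monomial, $x_ix_jy_iy_j$ or $x_ix_jy_iy_k$, whose coefficient is at least as large in modulus.

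Thus (19) provides a multilinear monomial that avoids $U$ and has coefficient $\gtrsim\|R\|$ in modulus. Adding its indices to $U$ and repeating, we obtain $\lfloor\sqrt n\rfloor$ disjoint such monomials.

**Step 4: one entry.** Now let $x,y$ be the first two columns of $X$. By the Woodbury identity,

$$z\,(M-z)^{-1}_{12}=\frac{x^\top Ry}{D},\qquad D=1+x^\top Rx+y^\top Ry+q(x,y).$$

Generate each coordinate of $\sqrt nx$ and $\sqrt ny$ as $\frac12(\phi+\phi')\pm\frac12(\phi-\phi')$, using two independent copies of an entry of $\Phi$ and a uniform sign. Given the copies, $D$ reduces to a multilinear polynomial in the signs. Its quartic coefficients are the multilinear coefficients of $q$, multiplied by $n^{-2}$ and by four half-differences.

By Chernoff's bound, it is likely that $c\sqrt n$ of our monomials keep a coefficient $\gtrsim\|R\|$. The Razborov-Viola bound, applied to the real or the imaginary part, then shows that $|D|\gtrsim\|R\|$ is likely. Hence $|(M-z)^{-1}_{12}|\lesssim1$ is likely.

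**Step 5: all entries.** The columns of $X$ are exchangeable. By Markov's inequality, it is likely that at most $m^2$ entries of $(M-z)^{-1}$ exceed $n^C$, counting the whole diagonal among them. So at most $m$ columns contain more than $m$ such entries. By (18), all other columns have norm $\lesssim1$. Each row now has all but $m$ entries $\lesssim1$, and (18) for $M^\top-z$ bounds every row. $\square$

## A.4 Proof of Theorem 3.1

Lemma A.2 excludes non-zero eigenvalues from $|z|\le(1-\varepsilon)\lambda$. Fix $r\in(0,\frac18)$, and let $\mathcal Z$ be the event that $M$ has no eigenvalue in $|z-\lambda|<4r\lambda$. It remains to show that $\mathbb P(\mathcal Z)\to0$.

**Step 1: a uniform bound on $\mathcal Z$.** We use a mean value iteration in the manner of Domar (1957). Take $C$ and $c\le1$ from Lemma A.3. On $\mathcal Z$, the function $b(z)=\log_+(n^{-C}\|(M-z)^{-1}\|)$ is subharmonic in this disk. If $\|X\|\le n$, then $b\le n^2$ on $|z-\lambda|\le3r\lambda$, because

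$$\|(M-z)^{-1}\|\le\|M-z\|^{p-1}/|\det(M-z)|\le\|M-z\|^{p-1}(r\lambda)^{-p}.$$

By Lemma A.3, Fubini's theorem and Markov's inequality, the part of the disk where $b>0$ has area at most $n^{-c/2}$, with probability tending to one. The mean value inequality on disks of radius $n^{-c/8}$ then bounds $b(z)$ by $n^{-c/4}$ times its supremum on such a disk. After $\lceil8/c\rceil$ iterations, we obtain $b\le1$ on $|z-\lambda|\le2r\lambda$.

We also have $(S-zB)^{-1}=-z^{-1}(I-AX(M-z)^{-1}X^\top)A$. So there is a constant $C_1$ such that, on $\mathcal Z$ and outside an event of vanishing probability,

$$\|G(t)\|+\|G(t)\|^2\le n^{C_1}\quad\text{for }|t-1|\le2r.\tag{20}$$

Put $\theta=r/3$ and $k=\lceil(C_1+1)\theta^{-1}\log n\rceil$. Choose a fixed integer $N_0>9$, and then a fixed $\varepsilon\in(0,\theta)$, such that for large $n$,

$$(1-3/\sqrt{N_0})^{3k}\ge n^{-\kappa/16},\qquad(1-\varepsilon/\theta)^{-3kN_0}\le n^{\kappa/8}.\tag{21}$$

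**Step 2: a series with large coefficients.** Write $V=V(1)$. There are two deterministic cases.

*Case 1: $\|B^kV\|_F\ge k^{-2}\|V\|_F$.* Some normalized column $u$ of $V$ satisfies $\|B^ku\|\ge k^{-2}$. Since $BV=V-I$, we have $Bu\le u$. Put $v=B^ku/\|B^ku\|$ and

$$g(t)=v^\top G(t)u,\qquad g_1(a)=f(a)\,v^\top V(a)u.$$

The coefficient of $a^k$ in $g_1$ is at least $k^{-2}/2$.

*Case 2: the opposite inequality holds.* Then $\|\sum_{j<k}B^j\|_F\ge(1-k^{-2})\sqrt p$. The law with generating function $\psi$ thus gives mass at most $2k^{-2}$ to $[2k,\infty)$.

Consider a random walk from zero with this step law. Its first $k$ non-zero steps are all shorter than $2k$ with probability at least $1-2/(k(1-1/\rho))\ge\frac12$. In that event it visits $[k,3k]$. The coefficients of $\psi/(1-\psi)$ are its expected numbers of visits. Put

$$g(t)=\tfrac1p\operatorname{tr}\big(G(t)G(t)^\top\big),\qquad g_1=f^2\psi/(1-\psi).$$

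In both cases, $g_1$ has non-negative coefficients, and those of degree in $[k,3k]$ sum to at least $1/(4k^2)$. Write $g_0=g_1\circ h=\sum_jb_jt^j$. A sum of between $k$ and $3k$ independent copies of $T$ lies in $[k,3kN_0]$ whenever each copy is at most $N_0$. By Lemma A.1 and (21),

$$b_j\ge0,\qquad\sum_{j=k}^{3kN_0}b_j\ge\frac{n^{-\kappa/16}}{4k^2}.\tag{22}$$

**Step 3: the contradiction.** This step is a quantitative form of the proof of Pringsheim's theorem. Suppose that $\mathcal Z$, (20) and the conclusion of Lemma A.2 all hold.

For $j\in[k,3kN_0]$, let $m=\lfloor(j+1)\theta\rfloor$. This is a mode of the binomial law with parameters $j$ and $\theta$, so

$$\frac{b_j}{j+1}\le b_j\binom jm\theta^m(1-\theta)^{j-m}\le\frac{\theta^m}{m!}\,g_0^{(m)}(1-\theta).$$

Apply Cauchy's estimate at $1-\theta$, with radius $r$ for $g$ and radius $\theta-\varepsilon$ for $g_0-g$. The right side is then at most

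$$n^{C_1}3^{-m}+n^{-\kappa/4}(1-\varepsilon/\theta)^{-m}\le3/n+n^{-\kappa/8}.$$

The sum in (22) is therefore $O(n^{-\kappa/8}\log^2n)$, which contradicts (22) for large $n$. Hence $\mathbb P(\mathcal Z)\to0$. $\square$

## A.5 Uniform sampling

We now return to the original scaling.

*Verification of the example.* Let $\mu_k^\top=\frac1n\mathbf 1^\top P^k$. The first two classes are immediate. In a gridworld, only $O(1+k^2)$ states can reach a given state in $k$ steps. For $P=\mathbf 1d_\pi^\top+E$ with $\|E\|\le\frac12$, we have $\mu_k=d_\pi+E^\top\mu_{k-1}$. Induction gives $\|\mu_k\|_2\le2\|d_\pi\|_2\le2n^{-c/2}$. This last class also satisfies $\max_{ij}P_{ij}\le\|d_\pi\|_\infty+\|E\|\to0$.

*Proof of Proposition 3.1.* Here $\ell_n=1-\gamma$. With $s=\gamma/(1-a)$, we have $V(a)=I+\beta(I-sP)^{-1}$. Hence $\frac1n\|V(a)\|_F^2\to\Psi(s)$ and $z(a)\to\Lambda(s)$, locally uniformly for $s<1$.

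The Schur test gives $\|P^k\|\le n^{(1-c)/2}$ for $k\le\log^2n$, and $\|P^k\|\le\sqrt n$ for every $k$. When $a\le\theta\ell_n$ with $\theta<1$ fixed, $s$ stays away from $1$. Summing the Neumann series verifies Assumption 1 with $\alpha=c/2$.

Since $\Psi$ is strictly increasing, $\gamma/(1-a_n)\to s_*$, where we put $s_*=1$ if $\rho\ge\rho_c$. The function $z$ increases on $[0,a_n]$ by (6), while $z(a)/a$ decreases. Thus

$$z(\theta a_n)\le\lambda_n^\star\le z(\theta a_n)/\theta.$$

Letting $n\to\infty$ and then $\theta\uparrow1$ gives $\lambda^\star_n\to\Lambda(s_*)$. Theorem 3.1 concludes. $\square$

*Proof of Corollary 3.1.* (a) For $k\ge1$, the entries of $P^k$ are at most $\max_{ij}P_{ij}$. Hence $\mathcal R=\mathcal I=1$, $\Psi(s)=(s/\gamma)^2$ and $s_*=\min(1,\gamma\sqrt\rho)$. This yields (1).

For the bulk, $\|P\|_F^2=o(n)$ and $\|X\|=O_{\mathbb P}(1)$ (Bai & Yin, 1993). So $\|M-X^\top X\|_F^2=o_{\mathbb P}(n)$. By Kahan (1975), the eigenvalues of any matrix $M$ and any Hermitian matrix $H$ can be matched with total squared distance at most $2\|M-H\|_F^2$. Thus $M$ has the same limiting spectral distribution as $X^\top X$.

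(b) The chain is doubly stochastic, and all but $o(n)$ neighborhoods of any fixed radius are trees. On a tree, a directed walk never returns, and two walks meet only while they have made identical choices. Thus $\mathcal R=1$ and $\mathcal I(s)=\sum_k(s^2/d)^k$. Substituting into $\Psi(1)$ gives $\rho_c$.

(c) Each row of $\sum_{m\le k<2m}P^k$ has sum $m$ and $O(m^2)$ non-zero entries, so its squared norm is at least $c$. Summing over $m=2^j$ gives $\mathcal I(s)\ge c\sum_js^{2^{j+2}}$. Hence $\mathcal I(1)=\infty$.

In particular, $\Psi(s)>(s/\gamma)^2$ for $s>\gamma$, so $s_*<\min(1,\gamma\sqrt\rho)$. Finally, $\Lambda(s)\le(1-\gamma/s)(\rho-s/\gamma)$. This bound increases strictly on $[\gamma,\gamma\sqrt\rho]$ and equals $\lambda^{\rm MP}$ at $\min(1,\gamma\sqrt\rho)$. $\square$

## A.6 Non-uniform sampling

*Proof of Proposition 3.2.* Let $W(a)=\mathrm{diag}\big(n\xi_i/(n\xi_i-a)\big)$ and $q(a)=1-\gamma d_\pi^\top W(a)\mathbf 1$. On $[0,n\min_i\xi_i)$, the function $q$ is concave and decreases from $1-\gamma$ to $-\infty$. At its root, $W\mathbf 1$ is a positive eigenvector of $A$, so this root is $\ell_n$. The equation $q=0$ is the secular equation in Lemma 3.1 of Thomas (2022).

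The Sherman-Morrison formula gives

$$V=W+\gamma q^{-1}W\mathbf 1d_\pi^\top(W-I).$$

For $0\le a\le\theta\ell_n$ with $\theta<1$, we have $\|W\|\le1/(1-\theta)$ and $q\ge(1-\theta)(1-\gamma)$. Hence $\|V-W\|_F=O(n^{(1-c)/2})$, and Assumption 1 holds.

Let $y(a)=a(\rho_n-\frac1n\operatorname{tr}W)$ be the concave function in (5), and let $b$ be its maximizer. Since $V\ge W$ entrywise, $\lambda_n^\star\le y(a_n)\le y(b)$.

Conversely, $y'(b)=\rho_n-\frac1n\|W(b)\|_F^2\ge0$. By convexity, $\frac1n\|W(\theta b)\|_F^2\le1+\theta(\rho_n-1)$. So $\theta b<a_n$ for large $n$. Also $y(\theta b)/(\theta b)\ge\rho_n-\sqrt{\rho_n}$, and therefore

$$\lambda_n^\star\ge z(\theta b)=(1-o(1))\,y(\theta b)\ge(\theta-o(1))\,y(b).$$

Let $\theta\uparrow1$ and apply Theorem 3.1. $\square$

## A.7 Chains with a hub

*Proof of Proposition 3.3.* The first claim follows from (7) and $\lambda_n^\star\ge a_n(\rho_n-\sqrt{\rho_n})$.

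For the second, we may take $x<(\sqrt\rho-1)^2$. With probability tending to one, the spectrum of $S$ stays a fixed distance above $x$ (Bai & Yin, 1993). For $0\le s\le x$, put $N(s)=S(S-s)^{-1}$. Then

$$\det(AS-s)=\det(S-s)\big(1-\gamma d_\pi^\top N(s)\mathbf 1\big).$$

The last factor equals $1-\gamma$ at $s=0$. It suffices to show that it is negative at $s=x$ with probability bounded below.

Write $u=\mathbf 1/\sqrt n$ and $d_\pi=\mathbf 1/n+bv$, where $v\perp u$ is a unit vector and $\liminf b>0$. Since $N=N(x)$ is positive definite, $d_\pi^\top N\mathbf 1\ge b\sqrt n\,v^\top Nu$.

By rotational invariance, the component of $Nu$ orthogonal to $u$ has a uniform direction, independent of its length. Its squared length is $u^\top N^2u-(u^\top Nu)^2$. This converges in probability to the variance $\sigma^2>0$ of $y/(y-x)$ under the limiting spectral law of $S$. Hence $\sqrt n\,v^\top Nu$ converges in law to $\mathcal N(0,\sigma^2)$, and it exceeds $1/(\gamma b)$ with probability bounded below. $\square$
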